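# A short justification of double block sampling in particle rolling MCMC: one generation at a time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A short proof is given that the forward and backward block samplers of Awaya and Omori (2018) have the required posterior densities as marginals of their artificial target densities. The setting is theirs: a stationary state process, multinomial resampling, and proposals that cover the target. The proof rests on one induction. If the retained particle is distributed according to the particle weights, then its child is indistinguishable from the other offspring, and reweighting restores the same property in the next generation. Neither the unconditional particle filter nor its product estimator of the likelihood is used. The unbiasedness of the incremental weights and the validity of the particle simulation smoother follow, where the backward smoother retains an observation factor if there is leverage. The backward marginal statement and its consequences require a positivity condition, which is shown to be necessary for that statement.

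*Keywords*: Block sampling; Conditional sequential Monte Carlo; Importance sampling; Particle Gibbs; Particle simulation smoother; Rolling window estimation; State space model

## 1 Introduction

When the parameters of a state space model may drift over a long sample, it is common to estimate them from a moving window of observations. Each shift of the window adds one observation and removes another. A weighted sample from the posterior distribution can be carried along by importance sampling, but the weights degenerate quickly if only one state is changed at a time. Block sampling is a standard remedy in sequential Monte Carlo (SMC) (e.g. Doucet et al. (2006)). Awaya and Omori (2018), referred to as AO below, refresh a block at each end of the window with the conditional SMC update of Andrieu et al. (2010). Their main result, Propositions 4.1 and 4.4 of AO, factorizes the artificial target density of each step and identifies the new posterior density as its marginal.

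The usual route to such a result is a global formula. The law of the conditional SMC update equals the law of an unconditional particle filter, multiplied by a normalized product of average weights and by the probability of selecting the retained path. The formula is due to Andrieu et al. (2010) and underlies later treatments (e.g. Chopin and Singh (2015), Finke et al. (2026, Lemma 1), Corenflos (2026, Lemma 3)). AO derive it once for each direction of time. They then apply each version at two consecutive horizons, so that the product is first introduced and then removed.

This paper proves the result without that formula. Suppose that, given the particles generated so far, the index of the retained particle is distributed according to their weights. Its child is then produced exactly as every other offspring is, so the law of the next generation does not depend on where the child is placed. Including the next observation multiplies this law by the weight of the child, and the index is again distributed according to the weights. This is the entire induction. It is simpler than the usual route in that (1) no second particle system or product estimator is introduced, (2) no weights have to be cancelled along a lineage, and (3) adding and removing an observation are obtained from the same identity, by one substitution each.

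The distribution of the retained index is itself known from Andrieu et al. (2010). What we contribute is the argument for it and its use for the two samplers. The closest earlier argument is that of Del Moral et al. (2016), who use a one-step transport equation to prove the global formula as a duality between two particle systems. Finke et al. (2026, Proposition 4) use a related symmetry for a single resampling step, and cover many resampling schemes that we do not consider. Locating a distinguished line of descent given the whole population is also the idea of the spine method for branching processes (Lyons et al. (1995)).

Section 2 puts the two ends of the window in a common form, and Section 3 describes the samplers. The results are stated in Section 4. Section 5 illustrates the positivity condition, which AO do not state but without which their backward marginal statement is false. Section 6 concludes, and Appendix A contains the proofs, which use no result from the works cited. All references to AO are to the version of March 2018.

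## 2 Rolling window estimation in state space models

### 2.1 State space model

Let $y_\tau$ be the observation and $\alpha_\tau$ the state at time $\tau$, and let the parameter $\theta$ have prior density $p(\theta)$. The posterior density for the window $s:t$ is

$$
\pi(\theta,\alpha_{s:t}\mid y_{s:t})=\frac{p(\theta)\mu_\theta(\alpha_s)g_\theta(y_s\mid\alpha_s)}{p(y_{s:t})}\prod_{\tau=s+1}^{t}f_\theta(\alpha_\tau\mid\alpha_{\tau-1},y_{\tau-1})\,g_\theta(y_\tau\mid\alpha_\tau), \tag{1}
$$

where $\mu_\theta$ is the stationary density of the states and the marginal likelihoods are positive and finite. The dependence of $f_\theta$ on $y_{\tau-1}$ allows for leverage. Factorizing the density of $(\alpha_\tau,y_\tau,\alpha_{\tau+1})$ in two orders gives

$$
\mu_\theta(\alpha_\tau)g_\theta(y_\tau\mid\alpha_\tau)f_\theta(\alpha_{\tau+1}\mid\alpha_\tau,y_\tau)=\mu_\theta(\alpha_{\tau+1})\,p(\alpha_\tau\mid\alpha_{\tau+1},\theta)\,g_\theta(y_\tau\mid\alpha_\tau,\alpha_{\tau+1}). \tag{2}
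$$

Densities are taken with respect to fixed $\sigma$-finite measures, with counting measure for indices. Identities hold almost everywhere, and a ratio with zero denominator is read as zero.

### 2.2 A common form for the two blocks

The forward step moves from the window $s-1:t-1$ to $s-1:t$, and the backward step moves from $s-1:t$ to $s:t$. Fix $1\le K\le t-s$ and put $n=K+1$. Each step leaves a vector $u$ unchanged and works on a block $x_{1:n}$. We number the block outwards from the adjacent state $x_0$, which is a component of $u$.

| | Forward block | Backward block |
|---|---|---|
| $u$ | $(\theta,\alpha_{s-1:t-K-1})$ | $(\theta,\alpha_{s+K:t})$ |
| $x_j$ | $\alpha_\tau$ with $\tau=t-K-1+j$ | $\alpha_\tau$ with $\tau=s+K-j$ |
| $\pi_j(u,x_{1:j})$ | $\pi(\theta,\alpha_{s-1:\tau}\mid y_{s-1:\tau})$ | $\pi(\theta,\alpha_{\tau:t}\mid y_{\tau:t})$ |
| $h_j(x_j\mid x_{j-1})$ | $f_\theta(\alpha_\tau\mid\alpha_{\tau-1},y_{\tau-1})g_\theta(y_\tau\mid\alpha_\tau)$ | $p(\alpha_\tau\mid\alpha_{\tau+1},\theta)g_\theta(y_\tau\mid\alpha_\tau,\alpha_{\tau+1})$ |
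| $c_j$ | $p(y_\tau\mid y_{s-1:\tau-1})$ | $p(y_\tau\mid y_{\tau+1:t})$ |

By (1) and (2), both columns satisfy

$$
\pi_j(u,x_{1:j})=\pi_{j-1}(u,x_{1:j-1})\,h_j(x_j\mid x_{j-1})/c_j,\qquad j=1,\dots,n. \tag{3}
$$

The forward step must pass from $\pi_K$ to $\pi_n$, and the backward step from $\pi_n$ to $\pi_K$.

Let $q_j(x_j\mid x_{j-1})$ be a proposal density, which may depend on $\theta$ and the data. We assume throughout that $q_j>0$ wherever $h_j>0$.

## 3 Double block sampling

### 3.1 Conditional SMC update

Fix $M\ge1$. Generation $0$ is the single particle $x_0^1=x_0$, with weight $V_0^1=1$. Generation $j\ge1$ consists of particles $x_j^m$ with parent indices $a_{j-1}^m$, for $m=1,\dots,M$. Writing $h_j^m$ and $q_j^m$ for $h_j$ and $q_j$ evaluated at particle $m$ and its parent, we set

$$
v_j^m=\frac{h_j^m}{q_j^m},\qquad \bar v_j=\frac1M\sum_{m=1}^Mv_j^m,\qquad V_j^m=\frac{v_j^m}{M\bar v_j}.
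$$

The *cloud* $C_j$ consists of $u$ and generations $1,\dots,j$, including the parent indices. The *path* $X_j^k$ consists of $u$ and the states on the lineage of particle $k$ in generation $j$.

An *ordinary offspring* in generation $j$ is obtained by drawing a parent with probabilities $V_{j-1}$ and then a state from $q_j$. Its density, evaluated at particle $m$, is

$$
r_j^m=V_{j-1}^{a_{j-1}^m}\,q_j^m.
$$

**(A1) Conditional SMC update of length $j$, retaining $(u,x_{1:j})$**

Set $k_0=1$. For $i=1,\dots,j$:

1. Draw $k_i$ uniformly from $1:M$, and place $x_i$ in position $k_i$ with parent $k_{i-1}$.
2. Fill the other $M-1$ positions with independent ordinary offspring.

If the retained path is drawn from $\pi_j$, its weights are almost surely positive by (3), so the update is well defined. The density of $(C_j,k_j)$ is then

$$
P_j(C_j,k)=\frac{\pi_j(X_j^k)}{M^j}\prod_{i=1}^{j}\prod_{m\ne k_i}r_i^m, \tag{4}
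$$

where $k_{1:j}$ is the lineage of $k_j=k$. **Under $P_j$, the path $X_j^k$ has density $\pi_j$, because it was drawn from $\pi_j$.** We write $P_j(C_j)=\sum_kP_j(C_j,k)$.

### 3.2 Forward block sampling

**(A2) Adding $y_t$, given the current path $(u,x_{1:K})$**

1. Run (A1) with length $K$.
2. In generation $n$, give position $1$ the parent $k_K$ and a state drawn from $q_n$. Fill the other positions with independent ordinary offspring.
3. Draw $k^*\sim V_n$, return $X_n^{k^*}$, and multiply the importance weight by $\bar v_n$. If $\bar v_n=0$, the returned path is immaterial.

Steps 1 and 2 make sense for any generation $j$ in place of $n$ and any position $l$ in place of $1$. When the current path is drawn from $\pi_{j-1}$, they produce a cloud with density

$$
Q_j^l(C_j)=P_{j-1}(C_{j-1},a_{j-1}^l)\;q_j^l\prod_{m\ne l}r_j^m. \tag{5}
$$

The artificial target density is the sampling density multiplied by the incremental weight and a constant:

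$$
\hat\pi(C_n,k^*)=Q_n^1(C_n)\,V_n^{k^*}\,\frac{\bar v_n}{c_n}. \tag{6}
$$

This is equation (42) of AO, where $\bar v_n$ is written $\hat p(y_t\mid y_{s-1:t-1},\alpha_{t-K-1},\theta)$.

### 3.3 Backward block sampling

**(A3) Removing $y_{s-1}$, given the current path $(u,x_{1:n})$**

1. Run (A1) with length $n$, and put $k=k_n$.
2. Draw $k^*\sim V_K$, return $X_K^{k^*}$, and divide the importance weight by $\bar v_n$.

The artificial target density is

$$
\check\pi(C_n,k,k^*)=P_n(C_n,k)\,V_K^{k^*}\,\frac{c_n}{\bar v_n}. \tag{7}
$$

This is equation (52) of AO, where $\bar v_n$ is written $\hat p(y_{s-1}\mid y_{s:t},\alpha_{s+K},\theta)$.

## 4 Theoretical justification of double block sampling

### 4.1 The artificial target densities and their marginals

One lemma serves both samplers.

**Lemma 4.1.** *For $j=1,\dots,n$:*

*(i) The density $Q_j^l$ is the same for every $l$, and equals $Q_j(C_j)\equiv P_{j-1}(C_{j-1})\prod_{m=1}^Mr_j^m$.*

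*(ii) We have*

$$
P_j(C_j,k)=Q_j(C_j)\,\frac{v_j^k}{Mc_j}. \tag{8}
$$

*In particular, under $P_j$ the index $k$ has distribution $V_j$ given $C_j$.*

The proof is in Appendix A.1. The main result consists of the next two propositions, which are proved in Appendices A.2 and A.3.

**Proposition 4.1 (forward block).** *We have*

$$
\hat\pi(C_n,k^*)=P_n(C_n,k^*), \tag{9}
$$

*and the marginal density of $X_n^{k^*}$ under $\hat\pi$ is $\pi(\theta,\alpha_{s-1:t}\mid y_{s-1:t})$.*

**Proposition 4.2 (backward block).** *We have*

$$
\check\pi(C_n,k,k^*)=P_K(C_K,k^*)\Big(\prod_{m=1}^Mr_n^m\Big)V_n^k. \tag{10}
$$

*The marginal density of $X_K^{k^*}$ under $\check\pi$ is $\pi(\theta,\alpha_{s:t}\mid y_{s:t})$ if and only if*

$$
h_n(x_n\mid x_K)>0\ \text{ almost surely when }(u,x_{1:K})\sim\pi_K\text{ and }x_n\sim q_n(\cdot\mid x_K). \tag{P}
$$

With (4) written out, (9) and (10) are exactly the factorizations (46) and (54) of AO. Condition (P) says that the observation being removed does not rule out states that the last proposal can produce. It is automatic when $h_n$ is strictly positive.

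*Remark 1.* Summing (8) over $k$ and iterating gives

$$
P_j(C_j,k)=\pi_0(u)\,V_j^k\prod_{i=1}^j\Big(\frac{\bar v_i}{c_i}\prod_{m=1}^Mr_i^m\Big).
$$

This is the global formula mentioned in Section 1, and it contains Lemmas 4.1 and 4.2 of AO. Here it is a by-product, and none of our proofs uses it.

### 4.2 Properties of the incremental weights

Since neither sampler changes $u$, the means of the weights can be read from the marginal densities of $u$.

**Proposition 4.3.** *In the forward step, with the current path drawn from $\pi_K$,*

$$
E[\bar v_n\mid u]=p(y_t\mid y_{s-1:t-1},\alpha_{t-K-1},\theta),\qquad E[\bar v_n]=p(y_t\mid y_{s-1:t-1}).
$$

*In the backward step, with the current path drawn from $\pi_n$ and under (P),*

$$
E[\bar v_n^{-1}\mid u]=p(y_{s-1}\mid y_{s:t},\alpha_{s+K},\theta)^{-1},\qquad E[\bar v_n^{-1}]=p(y_{s-1}\mid y_{s:t})^{-1}.
$$

The proof is in Appendix A.4. These are the identities derived in the proofs of Propositions 4.2 and 4.5 of AO.

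### 4.3 Particle simulation smoother

Let $d$ be the length of the returned block, so that $d=n$ in the forward step and $d=K$ in the backward step. The smoother, which is the backward sampling step of Whiteley (2010), starts from $k_d^*=k^*$. For $j=d-1,\dots,1$, it draws $k_j^*$ from $B_j(\cdot\mid x_{j+1}^{k_{j+1}^*})$, where

$$
B_j(m\mid x)=\frac{V_j^m\,h_{j+1}(x\mid x_j^m)}{\sum_{l=1}^MV_j^l\,h_{j+1}(x\mid x_j^l)}. \tag{11}
$$

It returns $(u,x_1^{k_1^*},\dots,x_d^{k_d^*})$ and leaves the importance weight unchanged.

**Proposition 4.4.** *Let $x_{1:d}$ be the retained states under $P_d$. For $1\le j<d$, the distribution of $k_j$ given $(C_j,x_{j+1:d},k_{j+1:d})$ is $B_j(\cdot\mid x_{j+1})$. The path returned by the smoother has density $\pi_d$ under $\hat\pi$ in the forward step, and under $\check\pi$ in the backward step provided (P) holds.*

The proof is in Appendix A.5.

*Remark 2.* In the forward block the observation density cancels from (11), leaving probabilities proportional to $V_j^mf_\theta(\alpha_{\tau+1}\mid\alpha_\tau^m,y_\tau)$. These are the successive conditional distributions in Proposition 4.3 of AO, with the observation indexed as in their equation (59). In the backward block the probabilities are proportional to

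$$
V_j^m\,p(\alpha_{\tau-1}\mid\alpha_\tau^m,\theta)\,g_\theta(y_{\tau-1}\mid\alpha_{\tau-1},\alpha_\tau^m).
$$

Without leverage the last factor cancels, and we obtain equation (27) of AO. With leverage it depends on $m$, and Proposition 4.4 concerns the smoother that retains it.

## 5 Illustrative examples

### 5.1 Gaussian and stochastic volatility models

*Example 1.* Both applications in AO have a stationary Gaussian AR(1) state, so $p(\alpha_\tau\mid\alpha_{\tau+1},\theta)$ is a normal density. Given $(\alpha_\tau,\alpha_{\tau+1})$, the observation is also normal. It is nondegenerate when the variances are positive and the leverage correlation lies in $(-1,1)$. Hence $h_n>0$ everywhere and (P) holds. All the results of Section 4 apply, for any everywhere positive proposals.

### 5.2 A model with bounded support

*Example 2.* Let $\theta$ be uniform on $\{1,2\}$. Given $\theta$, let the states be independent and uniform on $(0,\theta)$, and let $y_\tau$ be uniform on $(0,\alpha_\tau)$. Suppose that every observation equals $1/2$, and take the state density as the proposal. This proposal covers the target, but an ordinary offspring has weight zero with probability $1/(2\theta)$. By (12) in Appendix A.3, the marginal of the returned path under $\check\pi$ is

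$$
\pi(\theta,\alpha_{s:t}\mid y_{s:t})\,\{1-(2\theta)^{-M}\}.
$$

Both values of $\theta$ have positive posterior probability, so this is not even proportional to the posterior density, for any $M$.

## 6 Conclusion

Double block sampling is justified by one property of the conditional SMC update: when the retained path is drawn from its posterior distribution, a child of the retained particle is an ordinary offspring. The resulting identity (8) validates the forward step, and validates the backward step under the necessary condition (P). The argument holds for every number of particles and every block size that fits in the window, with multinomial resampling as in the original algorithm.

## A Proofs

### A.1 Proof of Lemma 4.1

Suppose that under $P_{j-1}$ the retained index has distribution $V_{j-1}$ given $C_{j-1}$. This is true for $j=1$, since generation $0$ has one particle.

Under $Q_j^l$, that index is the parent of particle $l$. Given $C_{j-1}$, particle $l$ is therefore an ordinary offspring. So are the other $M-1$ particles, which are drawn independently. This proves (i).

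Now substitute (3) in (4), use $h_j^k=q_j^kv_j^k$, and separate the last generation:

$$
P_j(C_j,k)=P_{j-1}(C_{j-1},a_{j-1}^k)\,\frac{q_j^kv_j^k}{Mc_j}\prod_{m\ne k}r_j^m=Q_j^k(C_j)\,\frac{v_j^k}{Mc_j}.
$$

By (i), the right side depends on $k$ only through $v_j^k$. This proves (ii), which is the hypothesis for the next generation. $\square$

### A.2 Proof of Proposition 4.1

Since $Q_n^1=Q_n$ and $V_n^{k^*}\bar v_n=v_n^{k^*}/M$, the right side of (6) is the right side of (8) with $j=n$ and $k=k^*$. This is (9). Under $P_n$, the path $X_n^{k^*}$ has density $\pi_n$ by construction. $\square$

### A.3 Proof of Proposition 4.2

Substituting (8) in (7) gives

$$
\check\pi(C_n,k,k^*)=Q_n(C_n)\,V_K^{k^*}V_n^k=P_K(C_K)V_K^{k^*}\Big(\prod_{m=1}^Mr_n^m\Big)V_n^k.
$$

This is (10), because $P_K(C_K)V_K^{k^*}=P_K(C_K,k^*)$ by Lemma 4.1(ii).

The sum $\sum_kV_n^k$ is one unless all $M$ weights vanish, in which case it is zero. Let $\varepsilon(C_K)$ be the probability that an ordinary offspring in generation $n$ has weight zero. Summing (10) over $k$ and integrating out generation $n$ leaves

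$$
P_K(C_K,k^*)\,\{1-\varepsilon(C_K)^M\}. \tag{12}
$$

Under $Q_n=Q_n^1$ the path $X_n^1$ has density $\pi_Kq_n$, so (P) says precisely that $\varepsilon=0$ almost surely under $P_K$. In that case (12) is $P_K$, and $X_K^{k^*}$ has density $\pi_K$. Otherwise (12) has total mass less than one. $\square$

### A.4 Proof of Proposition 4.3

Write $\pi_j(u)$ for the marginal density of $u$. Compute the $u$-marginals of $\hat\pi$ and $\check\pi$ first from (6) and (7), and then from Propositions 4.1 and 4.2. This gives, respectively,

$$
\pi_K(u)\,E[\bar v_n\mid u]/c_n=\pi_n(u),\qquad \pi_n(u)\,c_n\,E[\bar v_n^{-1}\mid u]=\pi_K(u).
$$

Integrating over $u$ yields the unconditional means $c_n$ and $c_n^{-1}$. By Bayes' theorem, $c_n\pi_n(u)/\pi_K(u)$ is the density of the added or removed observation, given $u$ and the other observations. By (3), it depends on $u$ only through $(\theta,x_0)$. This yields the conditional means. $\square$

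### A.5 Proof of Proposition 4.4

With Lemma 4.1 in hand, we use the usual partially collapsed Gibbs argument (Whiteley (2010), Lindsten et al. (2014)).

The first $j$ generations of (A1) do not use $x_{j+1:d}$. By (3) and Lemma 4.1(ii), the triple $T_j=(C_j,k_j,x_{j+1:d})$ therefore has density

$$
P_j(C_j)\,V_j^{k_j}\prod_{i=j+1}^d\frac{h_i(x_i\mid x_{i-1})}{c_i},\qquad x_j=x_j^{k_j},
$$

under $P_d$. The uniform indices $k_{j+1:d}$ are independent of $T_j$. The only factors involving $k_j$ are $V_j^{k_j}h_{j+1}(x_{j+1}\mid x_j^{k_j})$, which proves the first assertion.

Let $T_j^*$ be the corresponding triple formed from the indices chosen by the smoother. By (9), or by (12) under (P), $T_d^*$ has the law of $T_d$. Suppose that $T_{j+1}^*$ has the law of $T_{j+1}$. The pair $(C_j,x_{j+1:d})$ is a function of $T_{j+1}$, so its starred counterpart has the same law. The smoother then draws $k_j^*$ from the conditional distribution of $k_j$ given this pair, and hence $T_j^*$ has the law of $T_j$. At $j=1$, the returned path has the law of the retained path, which is $\pi_d$. $\square$
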